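\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\title{Minimax estimation of the turning kernel of planar random flights observed at discrete times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A particle moves in the plane with constant speed and turns at Poisson times. The turning rate and the law of the turning angle are both unknown, and only $n+1$ positions, equally spaced in time, are recorded. We study the minimax risk as a function of the mean number $\kappa$ of turns between two observations. For bounded $\kappa$ the rates are those of continuous observation. The turning kernel can be estimated at a polynomial rate up to $\kappa\sim\frac12\log n$, the turning rate up to $\kappa\sim\log n$, and we find the exact exponents. For larger $\kappa$ the risks are logarithmic and we find their exact order. Uniformly consistent estimation is possible if and only if $n\kappa\to\infty$ and $\kappa\le n^{o(1)}$. All the results concern the true, non-Markovian law of the positions.
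\end{abstract}

\section{Introduction}
A swimming bacterium travels along nearly straight segments, and a diffusion describes it only over long times. The classical models with finite speed are the telegraph process of Goldstein (1951) and Kac (1974) and the planar random flight of Stadje (1987) and Kolesnik and Orsingher (2005), in which each new direction is uniform. Real organisms do not turn uniformly, and in the velocity-jump models of Othmer et al.\ (1988) the law of the turning angle has to be learned from data.

We therefore identify $\mathbb R^2$ with $\mathbb C$ and consider the flight
\begin{equation}\label{model}
Z(t)=v\int_0^te^{i\theta(u)}du .
\end{equation}
The heading $\theta$ takes values in $\T=\mathbb R/2\pi\mathbb Z$, starts from the uniform law, and jumps by an angle in $d\phi$ at rate $\lambda q(\phi)d\phi$. Here and below $d\phi$ is the uniform \emph{probability} on $\T$. The speed $v$ and the upper bound $\lambda$ for the turning rate are known. The \emph{turning kernel} $q$ is unknown, and so is the actual turning rate $\lambda\Lambda$, where $\Lambda=\int q\le1$. We observe $Z(j\Delta_n)$, $j=0,\dots,n$.

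Parametric inference from such data was developed by De Gregorio and Iacus (2008) and Iacus and Yoshida (2009) for the telegraph process. De Gregorio (2007), which is our starting point, treats \eqref{model} with $q$ constant. He studies two estimators of the rate as $\Delta_n\to0$, and handles a fixed mesh in an auxiliary model with independent increments. The distortion of apparent turning angles by sampling is examined by Rosser et al.\ (2013), and its effect on parametric Bayesian inference by Harrison and Baker (2018). Britton et al.\ (2026) point out that the spatial moments give access to the Fourier modes of $q$. Nonparametric estimators for piecewise deterministic processes, such as that of Aza\"\i s (2014), use the observed jumps.

Two neighbouring subjects are relevant. For compound Poisson processes, growing meshes are studied by Duval and Hoffmann (2011), Duval (2014) and Coca (2018). In inverse transport theory, scattering kernels are recovered from the ballistic and singly scattered parts of the solution (Choulli and Stefanov (1996), Hellmuth et al.\ (2022)). Stability deteriorates from H\"older to logarithmic near the diffusion limit (Lai et al.\ (2019), Dematt\`e et al.\ (2026), Bal (2026)). These transport results concern deterministic measurements with sources chosen by the experimenter. To our knowledge the minimax risk for \eqref{model} was not known under any sampling scheme with hidden turns.

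Our purpose is to decide how coarsely a flight can be sampled before its turning mechanism is lost. Put
\begin{equation}\label{Kn}
\kappa=\kappa_n=\lambda\Delta_n,\qquad K_n=1+\frac{\log n}{\log(2+\kappa/\log n)} .
\end{equation}
For kernels of H\"older smoothness $\beta$ we obtain the following minimax rates (Theorem \ref{main}).
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
scheme & kernel $q$, in sup norm & rate $\Lambda$\\ \hline
1) $\kappa$ bounded, $n\kappa\to\infty$ & $\big(\frac{\log(n\kappa)}{n\kappa}\big)^{\beta/(2\beta+1)}$ & $(n\kappa)^{-1/2}$\\
2) $\kappa\ge1$, $\kappa/\log n\to a$ & $n^{-(1-2a)_+\beta/(2\beta+1)+o(1)}$ & $n^{-(1-a)_+/2+o(1)}$\\
3) $\kappa\ge(1+\delta)\log n$ & $K_n^{-\beta}$ & $K_n^{-\beta-1}$
\end{tabular}
\end{center}

The threshold $a=1$ is where straight increments disappear from the sample. The threshold $a=1/2$ is less expected, because for $1/2<a<1$ the sample still contains polynomially many intervals with a single turn. To establish it we compare the kernels $1+h$ and $1-h$, where $h$ oscillates in a small neighbourhood of the angle $\pi$. Only terms with an odd number of reversals distinguish them. We show that these terms cancel unless the particle ends the interval near its starting point, where it is hidden among the ordinary diffusive paths.

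Section 2 describes the model and gives some exact formulas. Section 3 constructs the estimators. Section 4 proves lower bounds by comparison with the isotropic flight, and Section 5 proves the lower bound based on reversals. The last section collects the results.

\section{Flights with a turning kernel: description and preliminary results}
Fix $\beta>0$ and $0<b<1<B$. Let $\|q\|_{C^\beta}$ be the usual H\"older norm, based on the derivatives of order less than $\beta$, and set
$$\Q=\Big\{q:\ q\ge b,\ \int q\le1,\ \|q\|_{C^\beta}\le B\Big\},$$
$$R_n=\inf_{\hat q}\sup_{q\in\Q}\E_q\|\hat q-q\|_\infty,\qquad r_n=\inf_{\hat\Lambda}\sup_{q\in\Q}\E_q|\hat\Lambda-\Lambda| .$$
Clearly $r_n\le R_n\le B$. Throughout, $n$ is large, and $c,C$ are positive constants which do not depend on $n$, $\kappa$ or $q$.

By scaling we take $v=\Delta_n=1$ and $\lambda=\kappa$. The data are $Z_j=Z(j)-Z(j-1)$, $1\le j\le n$. The pairs
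\begin{equation}\label{iid}
\big(Z_je^{-i\theta(j-1)},\ \theta(j)-\theta(j-1)\big),\qquad j\ge1,
\end{equation}
are i.i.d.\ and independent of $\theta(0)$, but they are not observed. An interval with $m$ turns consists of runs with durations $u_0,\dots,u_m$ and headings $\theta_0,\dots,\theta_m$. Its displacement is $z=\sum u_je^{i\theta_j}$. Given $\theta_0$, this part of the law of the path is
\begin{equation}\label{path}
e^{-\kappa\Lambda}\kappa^m\prod_{j=1}^mq(\theta_j-\theta_{j-1})\,du\,d\theta_1\cdots d\theta_m,
\end{equation}
where $du$ is the uniform measure of mass $1/m!$ on the simplex $\Sigma_m=\{u_j\ge0,\ \sum u_j=1\}$. Almost surely, $|Z_j|=1$ exactly when the interval contains no turn.

We call the flight with $q=1$ \emph{isotropic}. Given $m\ge1$ turns in a time $t$, its displacement has the density (Kolesnik and Orsingher (2005))
\begin{equation}\label{KO}
\frac{m}{2\pi t^m}\,(t^2-|z|^2)^{m/2-1},\qquad |z|<t .
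\end{equation}

Each $z$ with $|z|<1$ is the endpoint of exactly one path with initial heading $0$ and a single turn:
\begin{equation}\label{SPhi}
z=S+(1-S)e^{i\Phi},\qquad S=\frac{1-|z|^2}{2(1-\mathrm{Re}\,z)} .
\end{equation}
We use $(S,\Phi)$ as coordinates in the disc. Part i) of the next lemma is a form of the angle-resolved density of Paasschens (1997).

\begin{lemma}\label{dens}
Consider the isotropic flight on $[0,1]$, given $m$ turns.
\begin{itemize}
\item[i)] If $m\ge1$ and $\theta_0=0$, then $(S,\Phi)$ has density $m(1-|z|^2)^{(m-1)/2}$, which is at most $m(4S)^{(m-1)/2}$.
\item[ii)] If $m\ge5$, the density of $z$ given $\theta_0=\theta$, $\theta_m=\theta'$ is
$$\frac{m(m-1)(m-2)}{2\pi}\iint_{\substack{u,u'>0\\ u+u'<1}}\Big[(1-u-u')^2-|z-ue^{i\theta}-u'e^{i\theta'}|^2\Big]_+^{\frac{m-4}2}du\,du' .$$
\end{itemize}
\end{lemma}
\pf i) The case $m=1$ is clear. For $m\ge2$ the first duration has density $m(1-u)^{m-1}$, and $(1-u)^2-|z-u|^2=2(1-\mathrm{Re}\,z)(S-u)$. By \eqref{KO}, the density of $z$ is
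$$\frac{m(m-1)}{2\pi}\int_0^S\big[2(1-\mathrm{Re}\,z)(S-u)\big]^{\frac{m-3}2}du=\frac{m(1-|z|^2)^{(m-1)/2}}{2\pi(1-\mathrm{Re}\,z)} .$$
Moreover $dz=2\pi(1-\mathrm{Re}\,z)\,dS\,d\Phi$ and $1-|z|^2\le4S$.

ii) The pair $(u_0,u_m)$ has density $m(m-1)(1-u-u')^{m-2}$. Apply \eqref{KO} to the remaining runs, which contain $m-2$ turns.\qed

We next consider moments. Put
$$\gamma_k=\int(1-e^{ik\phi})q(\phi)d\phi,\qquad M_k=\Big(\frac{k!}{\gamma_1\cdots\gamma_k}\Big)^2,\qquad M_0=1 .$$
For $k\ne0$ we have $\mathrm{Re}\,\gamma_k\ge b$ and $|\gamma_k|\le2$. The following computation adapts the classical one for exponential functionals of L\'evy processes (see Bertoin and Yor (2005)).

\begin{lemma}\label{mom}
Let $W=\kappa^2\,\overline{Z(t/\kappa)}\,\big(Z(2t/\kappa)-Z(t/\kappa)\big)$. For $1\le k\le t$,
$$\Big|\frac{\E W^k}{M_k}-1\Big|\le C^ke^{-bt/2},\qquad \frac{(\E|W|^{2k})^{1/2}}{|M_k|}\le\Big(\frac{Ct}k\Big)^k .$$
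\end{lemma}
\pf By scaling let $\kappa=1$, so that $\E e^{ik(\theta(u)-\theta(0))}=e^{-\gamma_ku}$. We have
$$W=\int_0^te^{i(\theta(t)-\theta(u))}du\int_t^{2t}e^{i(\theta(u)-\theta(t))}du .$$
By time reversal, this is the product of two independent copies of $Y=\int_0^te^{i(\theta(u)-\theta(0))}du$. Ordering the integration times gives
$$\E Y^k=k!\int_{u_j>0,\ \sum u_j<t}e^{-\sum_{j=1}^k\gamma_ju_j}du_1\cdots du_k .$$
Without the constraint $\sum u_j<t$ the integral equals $(\gamma_1\cdots\gamma_k)^{-1}$. Removing the constraint changes it by at most $(2/b)^ke^{-bt/2}$. This proves the first bound.

Expand $\E Y^k\overline Y^k$ in the same way over the $(2k)!$ orderings. On consecutive gaps the frequency of $\theta$ changes by $\pm1$, so at most $k$ gaps have frequency zero. An ordering with $l\le k$ such gaps contributes at most $b^{l-2k}t^l/l!\le b^{-2k}t^k/k!$ in modulus. Hence
$$(\E|W|^{2k})^{1/2}=\E|Y|^{2k}\le(2k)!\,b^{-2k}t^k/k!,$$
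while $|M_k|\ge4^{-k}(k!)^2$.\qed

Finally, let $V_K(\phi)=\sum_kv_{K,k}e^{-ik\phi}$, with $v_{K,k}=\min\{1,(2-|k|/K)_+\}$, be the de la Vall\'ee Poussin kernel. We use its standard properties
\begin{equation}\label{VP}
\|V_K\|_\infty=V_K(0)=3K,\quad\|V_K\|_1\le3,\quad\|f-V_K*f\|_\infty\le C_sK^{-s}\|f\|_{C^s}.
\end{equation}

\section{Nonparametric estimation for planar random flights}
The second estimator of De Gregorio (2007), which adapts that of Iacus and Yoshida (2009), counts the straight increments. It does not require uniform angles. Let $\hat p$ be the proportion of indices with $|Z_j|=1$, and let $\hat\Lambda=\min\{1,-\kappa^{-1}\log\hat p\}$.

\begin{theorem}\label{up0}
For every $q\in\Q$,
$$\E_q|\hat\Lambda-\Lambda|\le\frac2\kappa\sqrt{\frac{e^\kappa-1}n}+\frac{4(e^\kappa-1)}n .$$
\end{theorem}
\pf The variable $n\hat p$ is binomial with parameter $p=e^{-\kappa\Lambda}$, so $\mathrm{Var}(\hat p/p)\le(e^\kappa-1)/n$. If $\hat p\ge p/2$ the error is at most $2|\hat p/p-1|/\kappa$. Otherwise it is at most $1$, and we apply Chebyshev's inequality.\qed

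A straight increment also reveals the heading at the start of the next interval. If that interval has a small coordinate $S$, it most likely contains one turn, with angle $\Phi$. This leads to an estimator of $q$, once the effect of multiple turns is removed.

\begin{theorem}\label{up1}
If $N=n\kappa e^{-2\kappa}/(1+\kappa)^2\ge3$, then
$$R_n\le C\Big(\frac{\log N}N\Big)^{\beta/(2\beta+1)} .$$
\end{theorem}
\pf Put $\sigma=(32B(1+\kappa))^{-2}$. Let $\E_m$ refer to the flight of Lemma \ref{dens} i), with turning angles $\phi_1,\dots,\phi_m$. For bounded $g$, let $T_m(g)$ be the density of the measure
$$A\mapsto\sigma^{-1}\E_m\Big[\prod_{j=1}^m g(\phi_j);\ S\le\sigma,\ \Phi\in A\Big],$$
and let $T(g)=\sum_{m\ge1}\kappa^{m-1}T_m(g)/m!$. By \eqref{path}, an interval with initial heading $0$ satisfies
\begin{equation}\label{lawPhi}
\mathrm P_q\{|z|<1,\ S\le\sigma,\ \Phi\in d\phi\}=\kappa\sigma e^{-\kappa\Lambda}\,T(q)(\phi)\,d\phi .
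\end{equation}
We have $T_1(g)=g$. If $|g|,|g'|\le B$, Lemma \ref{dens} gives
$$\|T_m(g)-T_m(g')\|_\infty\le m^2(2B\sqrt\sigma)^{m-1}\|g-g'\|_\infty .$$
Since $x=2B\kappa\sqrt\sigma\le1/16$ and $\sum_{m\ge2}m^2x^{m-1}/m!=(1+x)e^x-1\le1/6$, we obtain
\begin{equation}\label{contr}
\|T(g)-T(g')-(g-g')\|_\infty\le\tfrac16\|g-g'\|_\infty .
\end{equation}
In particular $\|T(q)\|_\infty\le2B$.

Among the indices $j\le n'=\lfloor n/2\rfloor$, let $D$ be the number of those with $|Z_{2j-1}|=|Z_{2j}|=1$. Let $\mathcal J$ be the set of those with $|Z_{2j-1}|=1>|Z_{2j}|$ and $S_j\le\sigma$, where $(S_j,\Phi_j)$ are the coordinates of $Z_{2j}\overline{Z_{2j-1}}$. Define
$$\hat f=\frac1{\kappa\sigma\max(D,1)}\sum_{j\in\mathcal J}V_K(\cdot-\Phi_j),\qquad \hat q\in\arg\min_{g\in\Q}\|V_K*T(g)-\hat f\|_\infty .$$
A measurable minimizer exists because $\Q$ is compact. By \eqref{VP} and \eqref{contr},
$$\|\hat q-q\|_\infty\le CK^{-\beta}+\|V_K*(T(\hat q)-T(q))\|_\infty+\tfrac12\|\hat q-q\|_\infty,$$
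and therefore $\|\hat q-q\|_\infty\le CK^{-\beta}+4\|\hat f-V_K*T(q)\|_\infty$.

The $n'$ pairs contribute independently, by \eqref{iid}. The variable $D$ is binomial, and $N'=\kappa\sigma\E D$ satisfies $cN\le N'\le\E D$. By \eqref{lawPhi}, the sum in $\hat f$ has mean $N'V_K*T(q)$. At each point its variance is at most $CN'K$ and its terms are bounded by $3K$. The sup norm of a trigonometric polynomial of degree $2K$ is at most twice its maximum over $CK$ equispaced points. So Bernstein's inequality bounds the expected sup norm of the centred sum by
$$C\sqrt{N'K\log(2K)}+CK\log(2K).$$
Also $\E|D/\E D-1|^2\le1/N'$, and the loss is at most $B$ on $\{D<\E D/2\}$. Altogether
$$\E_q\|\hat q-q\|_\infty\le C\Big(K^{-\beta}+\sqrt{\frac{K\log(2K)}N}+\frac{K\log(2K)}N\Big).$$
Take $K=\lceil(N/\log N)^{1/(2\beta+1)}\rceil$.\qed

When straight increments are too rare, we use the dependence between consecutive displacements described in Lemma \ref{mom}.

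\begin{theorem}\label{up2}
If $\kappa\ge1$, then $R_n\le CK_n^{-\beta}$ and $r_n\le CK_n^{-\beta-1}$.
\end{theorem}
\pf Let $t=\kappa\lceil\kappa^{-1}\log n\rceil$, so that $\log n\le t\le\kappa+\log n$. Disjoint blocks of the sample give at least $cn/\log n$ independent copies of $W$. Let $\hat M_k$ be the empirical mean of $W^k$, and put $e_k=|\hat M_k/M_k-1|$. By Lemma \ref{mom}, for some $C_1\ge e$,
$$\E e_k\le(C_1t/k)^kn^{-b/3},\qquad1\le k\le t .$$
Write $\ell=\log(2+\kappa/\log n)\ge\log2$. The function $k\log(C_1t/k)$ increases on $(0,t]$. At $k=c'\ell^{-1}\log n$ it is at most
$$c'\,\frac{\log(C_1/c')+\ell+\log\ell}{\ell}\,\log n,$$
which is below $\frac b6\log n$ for a small constant $c'$. Put $K=\lfloor c'\log n/(4\ell)\rfloor$. If $K=0$, then $K_n\le C$ and there is nothing to prove. Otherwise $K\asymp K_n$, and $\E e_k\le n^{-b/6}$ for $k\le4K$.

We have $\gamma_k^2=k^2M_{k-1}/M_k$. Let $\hat\gamma_k$ be a square root of $k^2\hat M_{k-1}/\hat M_k$ with nonnegative real part, projected on the disc of radius $2$ (and $0$ if $\hat M_k=0$). If $\mathrm{Re}\,y\ge0$, then $|y-\gamma_k|\le|y^2-\gamma_k^2|/b$. Separating the cases $e_k\le1/2$ and $e_k>1/2$, we get $|\hat\gamma_k-\gamma_k|\le C(e_{k-1}+e_k)$. Set $\hat\gamma_0=0$ and $\hat\gamma_{-k}=\overline{\hat\gamma_k}$.

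Let $\Gamma_K(\phi)=\sum_kv_{K,k}\gamma_ke^{-ik\phi}$, and define $\hat\Gamma_K$ in the same way from the $\hat\gamma_k$. Then $V_K*q=\Lambda V_K-\Gamma_K$. Evaluating this at $\phi=0$ for $K$ and for $2K$, we find from \eqref{VP} that
$$3K\Lambda=\Gamma_{2K}(0)-\Gamma_K(0)+O(K^{-\beta}).$$
Hence the estimators
$$\tilde\Lambda=\frac{\hat\Gamma_{2K}(0)-\hat\Gamma_K(0)}{3K},\qquad\tilde q=\tilde\Lambda V_K-\hat\Gamma_K$$
have risks at most $C(K^{-\beta-1}+n^{-b/6})$ and $C(K^{-\beta}+Kn^{-b/6})$. Since $K\le C\log n$, the first terms dominate.\qed

\section{Lower bounds by comparison with the isotropic flight}
For finite measures, $\|P-Q\|$ is the total variation norm and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\|P-Q\|$. The quantity $H^2$ is homogeneous of degree one, is subadditive over sums of measures and over products of probabilities, and does not increase under Markov kernels. For probabilities, $\|P-Q\|\le2H(P,Q)$. We use Le Cam's two-point bound: if the laws of the sample under two kernels are at distance $o(1)$, the minimax risk is at least a constant times the distance between the two targets (Tsybakov (2009), Chapter 2).

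All our alternatives have the following form. \emph{Events} occur at rate $\kappa$. With probability $1-\varepsilon$ an event is a \emph{reset}, and its angle is uniform. With probability $\varepsilon$ it is \emph{soft}, and its angle has law $d\phi+\mu(d\phi)$. The signed measure $\mu$ has total mass zero and may have an atom at $0$; events with angle $0$ leave no trace on the path. The isotropic flight corresponds to $\mu=0$. Put
$$G(x)=\sup_{|\xi|\le x}\Big|\int\exp\big(i\langle\xi,e^{i\phi}\rangle\big)\mu(d\phi)\Big|,$$
where $\langle\cdot,\cdot\rangle$ is the scalar product of $\mathbb R^2$. Runs are now delimited by events. In an interval with $m$ events, run $j$ is called \emph{free} if $1\le j\le m-1$ and events $j$ and $j+1$ are both resets.

\begin{lemma}\label{smooth}
Condition on $\theta(0)$ and on the times and types of the events in $[0,1]$. Suppose that at least $L\ge3$ free runs have duration at least $\ell$. Then, for every $\Xi>0$, the conditional laws of $(Z_1,\theta(1))$ under $\mu$ and under $0$ differ in total variation by at most
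\begin{equation}\label{smoothb}
C\,\Xi\sum_{j=0}^mG(u_j\Xi)+C\ell^{-1}(1+c\,\ell^2\Xi^2)^{-(L-2)/4},
\end{equation}
with absolute constants.
\end{lemma}
\pf Choose a reset, say event $j_0$. In both models $\theta_m$ is uniform and independent of the angles $\phi_j$, $j\ne j_0$. Condition on $\theta_m$ too. The headings before event $j_0$ are then built forwards from $\theta_0$, and the others backwards from $\theta_m$. The characteristic function of $Z_1$ is $\E\prod_j\exp(iu_j\langle\xi,e^{i\theta_j}\rangle)$.

Replace the laws of the angles by the uniform law one at a time, in the order $\phi_{j_0-1},\dots,\phi_1,\phi_{j_0+1},\dots,\phi_m$. When $\phi_j$ is replaced and $j<j_0$, the headings $\theta_{j+1},\dots,\theta_{j_0-1}$ are already uniform and independent of the rest. Thus only the factor containing $\theta_j$ is affected, and the expectation changes by at most $G(u_j|\xi|)$. For $j>j_0$ the same holds with run $j-1$. So the two characteristic functions differ by at most $\sum_jG(u_j|\xi|)$.

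In both models the heading of a free run is uniform and independent of all the other headings. The Bessel function $J_0$ satisfies $|J_0(x)|\le(1+cx^2)^{-1/4}$. Hence both characteristic functions are bounded by $(1+c\ell^2|\xi|^2)^{-L/4}$.

Both laws of $Z_1$ are carried by the unit disc, so their $L^1$ distance is at most $\sqrt\pi$ times their $L^2$ distance. Apply Plancherel's identity, using the first estimate for $|\xi|\le\Xi$ and the second for $|\xi|>\Xi$.\qed

In this section we take $\mu=(\delta_0-V_Kd\phi)/(3K)$. Then $d\phi+\mu$ is a probability, and the flight has kernel
\begin{equation}\label{q1}
q_1=1-\frac{\varepsilon V_K}{3K},\qquad\|q_1-1\|_\infty=\varepsilon,\qquad1-\int q_1=\frac\varepsilon{3K}.
\end{equation}
By Bernstein's inequality for trigonometric polynomials, $q_1\in\Q$ when $\varepsilon K^\beta$ is small enough. The measure $\mu$ annihilates trigonometric polynomials of degree at most $K$, so Taylor's formula gives
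\begin{equation}\label{Gb}
G(x)\le2x^K/K! .
\end{equation}

\begin{theorem}\label{low1}
Fix $\delta>0$. If $\kappa\ge(1+\delta)\log n$, then $R_n\ge cK_n^{-\beta}$ and $r_n\ge cK_n^{-\beta-1}$.
\end{theorem}
\pf We may assume $\kappa\le n$. Indeed, if $\kappa>n$, refine the grid by the factor $\lceil\sqrt{\kappa/n}\rceil$. This does not increase the risks. The new parameters satisfy $n'/4\le\kappa'\le n'$, and for them the theorem gives a positive constant as lower bound.

We first show that long free runs are abundant. Let $0<x<1$ and $0<\eta\le1/4$, and let $J$ be the number of runs $1\le j\le m-1$ with $u_j\ge\eta/\kappa$. To compute $\E(x/4)^J$ we integrate over $u_0+\dots+u_{m-1}<1$. The indicator of this set is at most $\mathbf 1_{\{u_0<1\}}e^{x\kappa(1-u_1-\dots-u_{m-1})}$, whence
$$\E(x/4)^J\le e^{-\kappa}\Big(1+\kappa e^{x\kappa}\sum_{m\ge1}(\eta+\tfrac14)^{m-1}\Big)\le(1+2\kappa)e^{-(1-x)\kappa}.$$
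Choosing $x$ and then $\eta$ small in terms of $\delta$, we get
$$\mathrm P\{J<3\eta\kappa\}\le(4/x)^{3\eta\kappa}(1+2\kappa)e^{-(1-x)\kappa}=o(1/n).$$
The probability of at least $\eta\kappa$ soft events is at most $(e\varepsilon/\eta)^{\eta\kappa}\le e^{-\kappa}$, provided $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small. A soft event borders two runs. So, outside an event of probability $o(1/n)$, Lemma \ref{smooth} applies with $L=\eta\kappa$ and $\ell=\eta/\kappa$.

Take $\Xi=A\sqrt{\kappa\log n}$, $K=\lceil A'K_n\rceil$ and $\varepsilon=\varepsilon_0K^{-\beta}$, with $\varepsilon_0$ so small that $q_1\in\Q$. By Bernoulli's inequality, the second term of \eqref{smoothb} is at most $Cn(1+c\eta^2A^2)^{-\eta(\log n)/8}$. This is $O(n^{-2})$ for a large fixed $A\ge2$.

For the first term, note that $\E(u_j^K\mid m)=K!\,m!/(m+K)!$ and $\sum_ju_j^K\le1$. Averaging over the Poisson variable $m$ and using \eqref{Gb},
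$$\E\sum_jG(u_j\Xi)\le2\min\{\kappa(\Xi/\kappa)^K,\ \Xi^K/K!\}.$$
If $\kappa\ge A^4\log n$, then $(\Xi/\kappa)^K\le(\kappa/\log n)^{-K/4}\le n^{-A'/8}$. Otherwise $\Xi\le A^3\log n$ and $K\ge A'\log n/\log(2+A^4)$. In both cases the first term of \eqref{smoothb} has mean $O(n^{-2})$ when $A'$ is large.

Thus the laws of each pair \eqref{iid} under $q_1$ and under $1$ are at distance $o(1/n)$, and those of the sample are at distance $o(1)$. The result follows from \eqref{q1}.\qed

When $\kappa<\log n$, intervals with few events do occur. For a fixed integer $m_0$ we call an interval \emph{rich} if it has at least $m_0$ events, and \emph{poor} otherwise. If $\kappa/\log n\to a>0$, an interval is poor with probability
\begin{equation}\label{varpi}
\varpi=e^{-\kappa}\sum_{m<m_0}\kappa^m/m!=n^{-a+o(1)} .
\end{equation}

\begin{lemma}\label{rich}
Fix $0<\zeta\le1/4$. Suppose that $\kappa=O(\log n)$, $\varepsilon\le n^{-\zeta}$ and $G(n^{2\zeta})=O(n^{-4})$. If $m_0$ is large enough in terms of $\zeta$, the laws of a pair \eqref{iid} under $\mu$ and under $0$, restricted to the event that the interval is rich, are at total variation distance $O(n^{-2})$.
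\end{lemma}
\pf Take $\ell=n^{-\zeta}$, $\Xi=n^{2\zeta}$, a large integer $L$, and $m_0\ge4L$. Then \eqref{smoothb} has mean $O(n^{-2})$. If Lemma \ref{smooth} does not apply to a rich interval, then some $L$ of the runs $1,3,\dots,4L-1$ are shorter than $\ell$ or are not free. These runs are bordered by distinct events. Given $m$, any $k\le L$ durations have joint density at most $m^k$. The probability of failure is therefore at most $4^L\E(2\varepsilon+m\ell)^L=O(n^{-2})$.\qed

\begin{theorem}\label{low2}
If $\kappa/\log n\to a\in(0,\infty)$, then $r_n\ge n^{-(1-a)_+/2+o(1)}$.
\end{theorem}
\pf Fix a small $\zeta$ and use \eqref{q1} with $K=\lceil n^{3\zeta}\rceil$ and $\varepsilon=n^{-(1-a)_+/2-(3\beta+1)\zeta}$. Then $q_1\in\Q$, and Lemma \ref{rich} applies by \eqref{Gb}.

Now restrict the law of the path to the event that the interval is poor. At a path with $m<m_0$ nonzero angles, its density with respect to the corresponding isotropic measure is
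$$\prod_{j=1}^mq_1(\phi_j)\sum_{l<m_0-m}\frac1{l!}\Big(\frac{\kappa\varepsilon}{3K}\Big)^l=1+O(\kappa\varepsilon),$$
where $l$ counts the events with angle $0$. Hence the $n$ pairs \eqref{iid} have $H^2\le Cn(n^{-2}+\varpi\kappa^2\varepsilon^2)\to0$. So $r_n\ge c\varepsilon/K$, and $\zeta$ is arbitrary.\qed

\section{Reversals and the threshold $\frac12\log n$}
The bounds of Section 4 remain true if the headings $\theta(j)$ are disclosed. This is too generous for the kernel, because the headings identify the intervals with one turn, and there are $n^{1-a+o(1)}$ of them. We must now use the fact that the headings are hidden.

Fix an integer $p\ge1$ and a smooth function $\Psi$ supported in $[-1,1]$, with $\|\Psi^{(p)}\|_\infty=1$. For small $w>0$ put
\begin{equation}\label{qpm}
\chi(\phi)=w^p\Psi\Big(\frac{\phi-\pi}w\Big),\qquad h=\varepsilon\chi^{(p)},\qquad\varepsilon=\varepsilon_0w^\beta,\qquad q_\pm=1\pm h .
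\end{equation}
Then $\int h=0$, $\|h\|_\infty=\varepsilon$ and $\|h\|_1\le\varepsilon w$. For a small constant $\varepsilon_0$ we have $q_\pm\in\Q$. The next lemma contains the cancellation announced in the introduction. No regularity of $\psi$ is required.

\begin{lemma}\label{cancel}
Fix $m\ge1$, $\rho>0$ and a set $I\subset\{1,\dots,m\}$ of odd cardinality. Let $\psi$ be a Borel function with $|\psi|\le1$ which vanishes on $\{|z|\le\rho\}$. For small $w$ and every $U\in C^{2p}(\Sigma_m\times\T^{m+1})$,
$$\Big|\int\psi\Big(\sum_{j=0}^mu_je^{i\theta_j}\Big)\,U\prod_{j\in I}\chi^{(p)}(\theta_j-\theta_{j-1})\,du\,d\theta\Big|\le Cw^p\|U\|_{C^{2p}},$$
where $C$ depends only on $m,\rho,p,\Psi$.
\end{lemma}
\pf One of the maximal strings of consecutive integers in $I$, say $\{k+1,\dots,l\}$, has odd length. In the product, $\theta_k$ occurs only in the factor $j=k+1$, and $\theta_l$ only in the factor $j=l$. On the support of the product these two headings are almost opposite, so that
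$$z_0=\tfrac12(e^{i\theta_k}+e^{i\theta_l})=O(w).$$
After multiplying $U$ by a fixed cutoff function of $(z,z_0)$, we may assume that $U$ is supported in $\mathcal O=\{|z|>\rho/2,\ |z_0|<\rho/4\}$. For such $U$ we prove the bound for all $|\psi|\le1$. This is a bound on the total variation of a signed measure, so it suffices to take $\psi$ smooth.

We construct a vector field which moves $\theta_k$ and keeps $z$ fixed. Consider the dilation of the simplex about the midpoint of its vertices $k$ and $l$, and the rotation of the whole path:
$$\mathcal X=\sum_j\Big(u_j-\frac{\delta_{jk}+\delta_{jl}}2\Big)\partial_{u_j},\qquad\Omega=\sum_j\partial_{\theta_j}.$$
They satisfy $\mathcal Xz=z-z_0$ and $\Omega z=iz$. On $\mathcal O$ the determinant of these two plane vectors is $|z|^2-\langle z_0,z\rangle\ge\rho^2/8$. Hence there are real functions $A_1,A_2$, smooth near the closure of $\mathcal O$ and independent of $w$, such that $ie^{i\theta_k}=A_1(z-z_0)+A_2\,iz$. Define
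$$\mathcal Y=\partial_{\theta_k}-u_k(A_1\mathcal X+A_2\Omega).$$
Then $\mathcal Yz=0$, $\mathcal Y(\theta_{k+1}-\theta_k)=-1$, and $\mathcal Y(\theta_j-\theta_{j-1})=0$ for the other $j\in I$. Moreover $\mathcal Y$ is tangent to each face $\{u_j=0\}$ with $j\ne l$.

For $0\le s\le p$, let $\Pi_s$ be the product in the statement with the factor $j=k+1$ replaced by $\chi^{(s)}(\theta_{k+1}-\theta_k)$. Put $\mathcal I_s(U)=\int\psi(z)U\Pi_s\,du\,d\theta$. Since $\mathcal Y(\psi(z)\Pi_{s-1})=-\psi(z)\Pi_s$, the divergence theorem gives
$$\mathcal I_s(U)=\mathcal I_{s-1}(\mathrm{div}(U\mathcal Y))-\int_{\{u_l=0\}}\psi(z)\,\Pi_{s-1}\,U\,\mathcal Y\cdot\nu,$$
where $\nu$ is the outer normal.

On the face $\{u_l=0\}$ the displacement $z$ does not depend on $\theta_l$. The only factor of $\Pi_{s-1}$ containing $\theta_l$ is a derivative of $\chi$ of order at most $p$. Integrating by parts in $\theta_l$, we move these derivatives onto $U\mathcal Y\cdot\nu$. Now $|\chi|\le Cw^p$, and $|\chi^{(s)}|\le C$ for $s\le p$. So the boundary term is at most $Cw^p\|U\|_{C^p}$.

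The map $U\mapsto\mathrm{div}(U\mathcal Y)$ does not enlarge the support and costs one derivative. After $p$ steps we reach $\mathcal I_0$, which satisfies $|\mathcal I_0(U)|\le Cw^p\|U\|_\infty$.\qed

Suppose now that $\kappa/\log n\to a\in(0,\infty)$. We fix, in this order:
\begin{itemize}
\item a number $\alpha>(1-2a)_+/(2\beta+1)$, and $w=n^{-\alpha}$;
\item a radius $\rho\in(0,1/7]$ such that
\begin{equation}\label{rho}
1-2a+(4+3a)\rho<(2\beta+1)\alpha ;
\end{equation}
\item integers $p\ge8/\alpha$ and $s\ge\max\{2p,3/\rho\}$;
\item $\zeta=\min\{\alpha\beta,\alpha/4,1/4\}$, and $m_0\ge2s+6$ large enough for Lemma \ref{rich}.
\end{itemize}
The kernels $q_\pm$ correspond to $\mu=\pm\chi^{(p)}d\phi$. Integration by parts gives $G(x)\le Cw^p(1+x)^p$, so the hypotheses of Lemma \ref{rich} hold.

Consider the transition from the initial heading of an interval to its displacement and final heading. Let $\F_\pm$ be its poor part under $q_\pm$, and let $\M$ be its rich part under $q=1$. By Lemma \ref{dens} ii), $\M$ has a density $\M(\theta,z,\theta')$, and
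\begin{equation}\label{Mb}
\sup_z\|\M(\cdot,z,\cdot)\|_{C^s}\le C\kappa^{s+3},\qquad\M(\theta,z,\theta')\ge ce^{-3\rho\kappa}\quad\text{for }|z|\le\rho .
\end{equation}
For the first bound, differentiate under the integral sign to get $Cm^{s+3}$. For the second, restrict the integral to $u,u'\le\rho$, where the bracket is at least $(1-3\rho)^2$, to get $c(1-3\rho)^m$. Then sum over $m\ge m_0$ with the Poisson weights.

We write $\M\M\M$ and $\M\F_\pm\M$ for the subprobability laws of $(Z_1,Z_2,Z_3,\theta(3))$ obtained by composing these kernels from $\theta(0)=0$. The two inner headings are integrated out.

\begin{lemma}\label{three}
Let $\Theta_n=n^{4\rho}e^{3\rho\kappa}\varpi^2\varepsilon^2w+n^{-2}$. For all $y\ge1$,
$$H^2\big(y^{-1}\M\M\M+\M\F_+\M,\ y^{-1}\M\M\M+\M\F_-\M\big)\le Cy\,\Theta_n .$$
\end{lemma}
\pf Fix $x=(z_1,z_3,\theta'')$, which ranges over a set of finite measure. Put $f(\theta)=\M(0,z_1,\theta)$ and $g(\theta)=\M(\theta,z_3,\theta'')$. Expand the product in \eqref{path}. As a measure in the middle displacement $z$, the difference $\M\F_+\M-\M\F_-\M$ is the image of
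\begin{equation}\label{odd}
2\sum_{m<m_0}e^{-\kappa}\kappa^m\sum_{|I|\text{ odd}}f(\theta_0)g(\theta_m)\prod_{j\in I}h(\theta_j-\theta_{j-1})\,du\,d\theta .
\end{equation}
By Lemma \ref{cancel} and \eqref{Mb}, its total variation on $\{|z|>\rho\}$ is at most $Cw^p\kappa^{2s+6}$. This region thus contributes $O(n^{-2})$ to $H^2$.

On $\{|z|\le\rho\}$ the density of the difference is at most $\|f\|_\infty\|g\|_\infty\,d(z)$ in modulus. Here $d$ is the density obtained from \eqref{odd} with $f=g=1$ and with $|h|$ in place of $h$. Formula \eqref{KO} gives $d\le C\varpi\varepsilon$ on this disc, and $\int d\le C\varpi\varepsilon w$. Therefore
\begin{equation}\label{d2}
\int_{|z|\le\rho}d^2\le C\varpi^2\varepsilon^2w .
\end{equation}
Put $F(x)=\int f\int g$, so that $\int F(x)dx\le1$. From \eqref{VP} with $K=\lceil n^\rho\rceil$, and from \eqref{Mb},
$$\|f\|_\infty\|g\|_\infty\le Cn^{2\rho}F(x)+Cn^{-2}.$$
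So the two densities differ by at most $D_1+D_2$, with $D_1=Cn^{2\rho}Fd$ and $D_2=Cn^{-2}d$. By \eqref{Mb}, both are at least $D_0=cy^{-1}e^{-3\rho\kappa}F$. The squared difference of their square roots is at most $2D_2$ if $D_1\le D_2$, and at most $4D_1^2/D_0$ otherwise. Integrate in $x$ and $z$, and use \eqref{d2}.\qed

It remains to cut the sample into independent pieces without disclosing which intervals are poor.

\begin{theorem}\label{low3}
If $\kappa/\log n\to a\in(0,\infty)$, then $R_n\ge n^{-(1-2a)_+\beta/(2\beta+1)+o(1)}$.
\end{theorem}
\pf By Lemma \ref{rich}, replacing the transition under $q_\pm$ by $\M+\F_\pm$ changes the law of the sample by $O(1/n)$. We work with these modified chains, for which the pairs \eqref{iid} are still i.i.d. Adding an observation if necessary, let $n$ be even.

Group the intervals in consecutive couples. Call a couple a \emph{separator} if both its intervals are rich and an independent fair coin shows heads. This has probability $(1-\varpi)^2/2\in[1/4,1/2]$ under either sign. Add one separator before the sample and one after it. Since the initial heading is uniform, the law of the sample is unchanged.

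Disclose the positions of the separators, whose law does not depend on the sign, and cut the path at their midpoints. For each piece, record the displacements in the frame of its initial heading, and its total rotation. Given the separators, these records are independent. Together with an independent uniform heading they determine the sample.

Consider a piece with $k\ge1$ nonseparating couples; for $k=0$ the law does not depend on the sign. It has $2k$ inner intervals, and a rich interval at each end. Let $Q_0$ be the law of its record given that all inner intervals are rich, and let $p_0$ be the probability of this pattern. Let $Q_j^\pm$ be the law given that only the $j$th inner interval is poor. That pattern has probability $2p_0\varpi/(1-\varpi)$. Hence the law of the record is
\begin{equation}\label{piece}
p_0\sum_{j=1}^{2k}\Big[\frac{Q_0}{2k}+\frac{2\varpi}{1-\varpi}Q_j^\pm\Big]+Q_*^\pm,
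\end{equation}
where $Q_*^\pm$ collects the patterns with at least two poor intervals.

The $j$th bracket is the image of
$$2(1-\varpi)^{-3}\big[(4k)^{-1}\M\M\M+\M\F_\pm\M\big]$$
under a Markov kernel which does not depend on the sign. This kernel attaches independent rich intervals on the two sides. By Lemma \ref{three}, each bracket contributes at most $Ck\Theta_n$ to $H^2$.

The patterns in $Q_*^\pm$ have total probability at most $Ck^2\varpi^2$, the same under both signs. For them we disclose the pattern and the whole path. The sign then affects at most $2km_0$ independent angles, each with $H^2(q_+,q_-)\le2\varepsilon^2w$. Thus $H^2(Q_*^+,Q_*^-)\le Ck^3\varpi^2\varepsilon^2w$, and the two laws \eqref{piece} satisfy $H^2\le Ck^3\Theta_n$.

The expected number of pieces with a given $k$ is at most $n(3/4)^k$. So the two laws of the sample satisfy
$$H^2\le Cn\Theta_n=n^{1-2a+(4+3a)\rho-(2\beta+1)\alpha+o(1)}+O(1/n),$$
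by \eqref{varpi}. This tends to zero by \eqref{rho}. Therefore $R_n\ge c\,n^{-\alpha\beta}$ for every $\alpha>(1-2a)_+/(2\beta+1)$.\qed

\section{The minimax rates}
We can now state the main result.

\begin{theorem}\label{main}
Let $\beta>0$ and $0<b<1<B$, and let $\kappa$ and $K_n$ be given by \eqref{Kn}.
\begin{itemize}
\item[1)] If $\kappa$ is bounded and $n\kappa\to\infty$, then
$$R_n\asymp\Big(\frac{\log(n\kappa)}{n\kappa}\Big)^{\beta/(2\beta+1)},\qquad r_n\asymp(n\kappa)^{-1/2}.$$
\item[2)] If $\kappa\ge1$ and $\kappa/\log n\to a\in[0,\infty)$, then
$$\frac{\log R_n}{\log n}\to-(1-2a)_+\frac{\beta}{2\beta+1},\qquad\frac{\log r_n}{\log n}\to-\frac{(1-a)_+}2 .$$
\item[3)] If $\kappa\ge(1+\delta)\log n$ for a fixed $\delta>0$, then
$$R_n\asymp K_n^{-\beta},\qquad r_n\asymp K_n^{-\beta-1}.$$
\item[4)] For an arbitrary sequence of meshes, each of $R_n\to0$ and $r_n\to0$ is equivalent to
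$$n\kappa\to\infty\quad\text{and}\quad\log(1+\kappa)=o(\log n).$$
\end{itemize}
\end{theorem}
\pf We first recall the standard bounds for a continuously observed path. Its Kullback--Leibler divergence between $q$ and $1$ is $n\kappa\int(q\log q-q+1)\le n\kappa\|q-1\|_2^2$. Two constant kernels give
\begin{equation}\label{c1}
r_n\ge c\min\{1,(n\kappa)^{-1/2}\}.
\end{equation}
If $n\kappa\to\infty$, put $w=(\log(n\kappa)/(n\kappa))^{1/(2\beta+1)}$. Subtract from $1$ one of $J\asymp1/w$ disjoint smooth bumps of width $w$ and height $\varepsilon_0w^\beta$. For small $\varepsilon_0$ these kernels lie in $\Q$ and their divergences are at most $\frac1{10}\log J$. Fano's method (Tsybakov (2009), Theorem 2.5) gives
\begin{equation}\label{c2}
R_n\ge c\big(\log(n\kappa)/(n\kappa)\big)^{\beta/(2\beta+1)}.
\end{equation}

Part 1) follows from \eqref{c1}, \eqref{c2} and Theorems \ref{up0} and \ref{up1}. The same two theorems, together with $r_n\le R_n\le B$, give the upper bounds in 2). The lower bounds in 2) are \eqref{c1} and \eqref{c2} if $a=0$, and Theorems \ref{low2} and \ref{low3} if $a>0$. Part 3) combines Theorems \ref{up2} and \ref{low1}.

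For 4), observe that $K_n\to\infty$ if and only if $\log(1+\kappa)=o(\log n)$. Under the two conditions, $R_n\to0$ by 1) along the indices with $\kappa\le1$, and by Theorem \ref{up2} along the others. If one condition fails, then along a subsequence either $n\kappa$ is bounded or $\kappa\ge n^c$. Along it $r_n\ge c$, by \eqref{c1} or by Theorem \ref{low1}.\qed

{\bf Remark 6.1} The thresholds are caused by the unknown law of the angle. Suppose that $q$ is known to be constant. By \eqref{iid} and \eqref{KO}, the variables $1-\sqrt{1-|Z_j|^2}$ are then independent exponentials with parameter $\kappa\Lambda$, censored at $1$. The pseudo-maximum likelihood estimator of De Gregorio (2007) is their maximum likelihood estimator, and it converges at rate $n^{-1/2}$ for all $\kappa\ge1$.\medskip

{\bf Remark 6.2} Part 2) identifies the exponents but not the factors $n^{o(1)}$. In particular, for $1/2\le a\le1$ we have proved that $n^{-o(1)}\le R_n\le C(\log n)^{-\beta}$, and the exact order in this window remains open. The estimators of Theorems \ref{up1} and \ref{up2} use the constants which define $\Q$.

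\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aza\"\i s, R. (2014). A recursive nonparametric estimator for the transition kernel of a piecewise-deterministic Markov process. \emph{ESAIM Probab. Stat.} 18.

Bal, G. (2026). Instability estimates for kinetic inverse problems. arXiv:2612.36137.

Bertoin, J., Yor, M. (2005). Exponential functionals of L\'evy processes. \emph{Probab. Surv.} 2.

Britton, C., Zhang, Z., Han, S., Bertrand, T. (2026). Run-and-tumble particles with preferred reorientation. arXiv:2608.23519.

Choulli, M., Stefanov, P. (1996). Inverse scattering and inverse boundary value problems for the linear Boltzmann equation. \emph{Comm. Partial Differential Equations} 21.

Coca, A.J. (2018). Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.

De Gregorio, A. (2007). Parametric estimation for planar random flights observed at discrete times. arXiv:math/0703887.

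De Gregorio, A., Iacus, S.M. (2008). Parametric estimation for the standard and geometric telegraph process observed at discrete times. \emph{Stat. Inference Stoch. Process.} 11.

Dematt\`e, E., Felisi, A., R\"uland, A., Vel\'azquez, J.J.L. (2026). Instability estimates for the recovery of absorption in the diffusive regime of radiative transfer. arXiv:2605.20899.

Duval, C. (2014). When is it no longer possible to estimate a compound Poisson process? \emph{Electron. J. Stat.} 8.

Duval, C., Hoffmann, M. (2011). Statistical inference across time scales. \emph{Electron. J. Stat.} 5.

Goldstein, S. (1951). On diffusion by discontinuous movements, and on the telegraph equation. \emph{Quart. J. Mech. Appl. Math.} 4.

Harrison, J.U., Baker, R.E. (2018). The impact of temporal sampling resolution on parameter inference for biological transport models. \emph{PLoS Comput. Biol.} 14.

Hellmuth, K., Klingenberg, C., Li, Q., Tang, M. (2022). Kinetic chemotaxis tumbling kernel determined from macroscopic quantities. arXiv:2206.01629.

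Iacus, S.M., Yoshida, N. (2009). Estimation for the discretely observed telegraph process. \emph{Theory Probab. Math. Statist.} 78.

Kac, M. (1974). A stochastic model related to the telegrapher's equation. \emph{Rocky Mountain J. Math.} 4.

Kolesnik, A.D., Orsingher, E. (2005). A planar random motion with an infinite number of directions controlled by the damped wave equation. \emph{J. Appl. Probab.} 42.

Lai, R.-Y., Li, Q., Uhlmann, G. (2019). Inverse problems for the stationary transport equation in the diffusion scaling. \emph{SIAM J. Appl. Math.} 79.

Othmer, H.G., Dunbar, S.R., Alt, W. (1988). Models of dispersal in biological systems. \emph{J. Math. Biol.} 26.

Paasschens, J.C.J. (1997). Solution of the time-dependent Boltzmann equation. \emph{Phys. Rev. E} 56.

Rosser, G., Fletcher, A.G., Maini, P.K., Baker, R.E. (2013). The effect of sampling rate on observed statistics in a correlated random walk. \emph{J. R. Soc. Interface} 10.

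Stadje, W. (1987). The exact probability distribution of a two-dimensional random walk. \emph{J. Stat. Phys.} 46.

Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\par}
\end{document}
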